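\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Nats}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\Fcal}{\mathcal{F}}
\DeclareMathOperator{\BP}{BP}
\DeclareMathOperator{\SBP}{SBP}
\DeclareMathOperator{\BeP}{BeP}
\DeclareMathOperator{\NBP}{NBP}
\DeclareMathOperator{\NB}{NB}
\DeclareMathOperator{\betadist}{beta}
\DeclareMathOperator{\gammadist}{gamma}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]

\begin{document}

\title[The cost of black-box hierarchies]{The input cost of black-box constructions for hierarchies of random multisets}
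\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Heaukulani and Roy construct negative binomial processes directed by a hierarchy of beta processes from a black box that emits Bernoulli processes directed by the parent measure. Their first $n$ outputs consume at least $n$ inputs. We determine how far this number can be reduced, for finite parent measures with atoms of mass less than one. For a constant concentration $c$ and a negative binomial parameter $r>0$, every black-box construction almost surely reads at least $\lceil c(\psi(c+nr)-\psi(c))\rceil\sim c\log n$ inputs, where $\psi$ is the digamma function. We give a construction that, for every purely atomic parent, reads exactly this many with probability tending to one. For stable beta hierarchies with discount $\alpha\in(0,1)$, we give a construction that almost surely reads $O(n^\alpha(\log n)^{1-\alpha})$ inputs. When the parent is itself a stable beta process, with positive discount and non-atomic mean, this order is necessary, even for approximate sampling.
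\end{abstract}

\maketitle

\section{Introduction}

In a hierarchical model for random multisets, each group of observations has its own random measure $H$, and the groups share a \emph{parent} measure $B$. The standard example is the hierarchy of beta processes \citep{Hjort,TJ}, in which $H\mid B\sim\BP(c,B)$. The multisets $X_1,X_2,\dotsc$ of a group are then conditionally i.i.d.\ negative binomial processes with parameter $r>0$ and base measure $H$ \citep{ZHDC,BMPJ}. \citet[Thms.~3.2 and 4.1]{HR} showed that these multisets can be sampled exactly without representing $B$. All that is needed is a black box emitting Bernoulli processes $Y_1,Y_2,\dotsc$ directed by $B$. They use the urn scheme of \citet{Roy} to turn each input into a Bernoulli process directed by $H$, and they spend at least $\lceil r\rceil$ of the latter on each multiset. Thus $n$ multisets cost at least $n\lceil r\rceil$ inputs.

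Here we ask how many inputs are necessary. We count calls to the black box and treat other computation as free. We assume throughout that $c$ is constant and that $B$ is finite, with atoms of mass less than one. The answer depends on the hierarchy.
\begin{enumerate}
\item For beta processes, every black-box construction reads at least
\begin{equation}\label{eq:kn}
k_n:=\bigl\lceil c\,(\psi(c+nr)-\psi(c))\bigr\rceil
\end{equation}
inputs almost surely (a.s.), where $\psi$ is the digamma function. We give a construction that reads $k_n+O(1)$ inputs on average for each fixed $B$. If $B$ is purely atomic, it reads \emph{exactly} $k_n$ inputs with probability tending to one. For $c=r=1$ and a million multisets, $k_n=15$.

\item For the stable beta processes of \citet{TG} and \citet{Roy}, with discount $\alpha\in(0,1)$, we give a construction that a.s.\ reads $O(n^\alpha(\log n)^{1-\alpha})$ inputs. We prove a lower bound of the same order when the parent is a stable beta process with positive discount and non-atomic mean. This bound also applies to samplers that know the law of the parent and are only approximately correct.
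\end{enumerate}
Both constructions produce the whole sequence $X_1,X_2,\dotsc$ without being told $n$. The first also returns the exact mass under $H$ of every point that it outputs.

There is a well-known precedent for savings of this kind. In the Chinese restaurant franchise \citep{TJBB}, a group consults its parent only when a new table opens. With $m$ customers this happens about $c\log m$ times, or on the order of $m^\alpha$ times in the two-parameter version. In Roy's scheme, however, \emph{every point} has its own restaurant, including the points that the black box has not yet shown. Any of these restaurants might seat its $m$ customers at $m$ tables. Hence, if the $i$-th table is served by $Y_i$, we still need $m$ inputs to certify that nothing has been missed. Our first result shows that for beta processes the mean number of tables is nevertheless attainable. Our second shows that for stable beta processes it is not, even up to a constant factor.

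Other exact samplers use the law of the base measure. Examples are the negative binomial Indian buffet process \citep{HR16} and the samplers of \citet{JLP} for a different family of hierarchies. Input costs have been studied for \emph{Bernoulli factories}, which transform a single coin of unknown bias \citep{KO,NP,HNP,Mendo}. From \citet{NP} we borrow the description of a truncated sampler by polynomials, and the idea of examining those polynomials in the complex plane. The duality step in our stable lower bound follows a method used in functional estimation by \citet{LNS}. We know of no earlier sublinear construction or lower bound for these hierarchies in the black-box setting.

Section~\ref{sec:prelims} fixes notation and defines the cost of a construction. Section~\ref{sec:beta} treats beta processes, including hierarchies of any fixed depth, and Section~\ref{sec:stable} treats positive discounts. Two auxiliary lemmas are proved in the appendices.

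\section{Notation and background}\label{sec:prelims}

Let $\Omega$ be an uncountable Polish space with its Borel sets. A \emph{base measure} will be a finite measure $B$ on $\Omega$ with $B\{s\}<1$ for every $s$. We write $\tilde B$ for its non-atomic part and $\bar p:=\max_s B\{s\}<1$. A \emph{$p$-coin} is a Bernoulli variable with mean $p$.

\subsection{Bernoulli processes}

A Bernoulli process $Y\sim\BeP(B)$ contains each atom $s$ of $B$ independently with probability $B\{s\}$, together with the points of an independent Poisson process of intensity $\tilde B$. Given i.i.d.\ copies $Y_1,Y_2,\dotsc$, call $(Y_i\{s\})_{i\in\Nats}$ the \emph{column} of $s$. There are two independent families of nonzero columns.
\begin{enumerate}
\item The atoms of $B$ have independent columns, and the column of an atom of mass $p$ consists of i.i.d.\ $p$-coins.
\item Let $e_i$ be the column whose only one is in position $i$. The remaining points with column $e_i$ form a Poisson process of intensity $\tilde B$, independently over $i\in\Nats$.
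\end{enumerate}
Our algorithms treat columns independently of one another. By the marking theorem for Poisson processes, it therefore suffices to analyze them on $p$-coins and under the counting measure on $\{e_1,e_2,\dotsc\}$.

\subsection{Negative binomial processes}

Let $\NB(t,h)$ be the law with mass $(t)_jh^j(1-h)^t/j!$ at $j\ge0$, where $(t)_j$ is the rising factorial. For a purely atomic base measure $H$, we write $X\sim\NBP(r,H)$ if $X$ is carried by the atoms of $H$ and the counts $X\{s\}\sim\NB(r,H\{s\})$ are independent.

Let $Q_h$ be the law of the compound Poisson process $\xi$ that makes jumps of size $j\in\Nats$ at rate $h^j/j$. Then $\xi(t)\sim\NB(t,h)$, so the first jump comes after time $t$ with probability $(1-h)^t$. If the atoms of $H$ carry independent paths $\xi_s\sim Q_{H\{s\}}$, then
\begin{equation}\label{eq:increments}
X_n\{s\}:=\xi_s(nr)-\xi_s((n-1)r),\qquad n\in\Nats,
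\end{equation}
defines an i.i.d.\ $\NBP(r,H)$ sequence. Given the increment of $\xi$ over an interval, its increments over a subdivision are Dirichlet-multinomial, with the lengths of the pieces as parameters. This conditional law does not involve $h$.

\subsection{Hierarchies}

Fix a \emph{discount} $\alpha\in[0,1)$ and a \emph{concentration} $c>-\alpha$. Let $\Pi$ be a two-parameter Chinese restaurant process \citep[Ch.~3]{Pitman}. We number the tables in order of opening, write $\Pi(j)$ for the table of customer $j$, and let $K_m$ be the number of tables used by the first $m$ customers. Customer $m+1$ opens a new table with probability $(c+\alpha K_m)/(c+m)$, and joins a given table of size $j$ with probability $(j-\alpha)/(c+m)$. The limiting frequencies $P_1,P_2,\dotsc$ of the tables are a.s.\ positive and sum to one.

Take i.i.d.\ processes $Y'_i\sim\BeP(B)$. Give each of their points $s$ an independent restaurant $\Pi_s$ with frequencies $(P_{s,i})$, and define purely atomic measures by
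\begin{equation}\label{eq:urns}
W_j\{s\}:=Y'_{\Pi_s(j)}\{s\},\qquad H\{s\}:=\sum_iP_{s,i}\,Y'_i\{s\}.
\end{equation}
We call $H$ a \emph{stable beta process} with mean $B$ and write $H\sim\SBP(\alpha,c,B)$.

\begin{prop}[{\citealp[Sec.~1]{Roy}}]\label{prop:roy}
The measure $H$ is a.s.\ a base measure, and given $H$ the $W_j$ are i.i.d.\ $\BeP(H)$. Away from the atoms of $B$, the pairs $(s,H\{s\})$ of positive mass form a Poisson process with intensity
\begin{equation}\label{eq:levy}
\tilde B(\dee s)\,\frac{\Gamma(1+c)}{\Gamma(1-\alpha)\Gamma(c+\alpha)}\,h^{-1-\alpha}(1-h)^{c+\alpha-1}\,\dee h .
\end{equation}
If $\alpha=0$, then $H$ is the beta process $\BP(c,B)$. In particular, at an atom of $B$ of mass $p$ we then have $H\{s\}\sim\betadist(cp,c(1-p))$.
\end{prop}

We have indexed the inputs in \eqref{eq:urns} by table. In this form the statement about $(W_j)$ follows from Kingman's paintbox representation, since relabeling the tables by decreasing frequency does not change the law of the columns.

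For an atom $s$ of $B$ of mass $p$, put $S_p(t):=\EE(1-H\{s\})^t$. The probability that $s$ is absent from $n$ conditionally i.i.d.\ $\NBP(r,H)$ processes is $S_p(nr)$. Computing the probability that $s$ is absent from $W_1,\dotsc,W_m$ in two ways gives
\begin{equation}\label{eq:SK}
S_p(m)=\EE(1-p)^{K_m},\qquad m\in\Nats.
\end{equation}

\subsection{Summary}

Fix $r>0$. The \emph{target law} for a parent $B$ is the law of a sequence $(X_n)$ that is conditionally i.i.d.\ $\NBP(r,H)$ given $H\sim\SBP(\alpha,c,B)$. Let $U$ be an independent source of randomness and put $\Fcal_k:=\sigma(U,Y_1,\dotsc,Y_k)$.

\begin{definition}[construction]
A \emph{construction} is a measurable rule that maps $(U,Y_1,Y_2,\dotsc)$ to finite point processes $X_n$ and a.s.\ finite $(\Fcal_k)$-stopping times $N_n$, such that $X_1,\dotsc,X_n$ are $\Fcal_{N_n}$-measurable. It is \emph{exact at $B$} if i.i.d.\ $\BeP(B)$ inputs yield the target law for $B$. It is a \emph{black-box construction} if it is exact at every base measure.
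\end{definition}

The \emph{cost} of the first $n$ multisets is $N_n$. For a random parent, correctness always refers to the joint law of the output and $B$, which is what matters when several groups share the parent. Our lower bounds use only the first $n$ outputs, so they also cover rules designed for a single $n$.

\section{A logarithmic urn scheme}\label{sec:beta}

Throughout this section $\alpha=0$. Put $\theta(x):=c/(c+x)$ and
\begin{equation}\label{eq:kappa}
\begin{split}
\kappa(t):=c\,(\psi(c+t)-\psi(c))
&=\sum_{l\ge0}\bigl(\theta(l)-\theta(l+t)\bigr)\\
&=\int_0^1 c\,h^{-1}(1-h)^{c-1}\bigl(1-(1-h)^t\bigr)\,\dee h .
\end{split}
\end{equation}
Thus $k_n=\lceil\kappa(nr)\rceil$, and $\kappa(m)=\EE K_m$ for $m\in\Nats$. Euler's product for the gamma function gives
\begin{equation}\label{eq:product}
S_p(t)=\frac{\Gamma(c)\,\Gamma(c-cp+t)}{\Gamma(c-cp)\,\Gamma(c+t)}
=\prod_{l\ge0}\frac{1-p\,\theta(l)}{1-p\,\theta(l+t)} .
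\end{equation}
In particular, $S_p(t)=1-\kappa(t)p+o(p)$ as $p\to0$.

Define $0=t_0<t_1=1<t_2<\dotsb$ by $\kappa(t_k)=k$, and let $\Delta_k:=t_k-t_{k-1}$. Since $\kappa(t+1)-\kappa(t)=\theta(t)\le1$ and $\kappa'(t)\ge c/(c+t)$, we have
\begin{equation}\label{eq:Delta}
1\le\Delta_k\le(e^{1/c}-1)(c+t_{k-1}).
\end{equation}
The intervals $(t_{k-1},t_k]$ grow geometrically. Even so, a single zero in the column of $s$ can certify that $\xi_s$ stays at zero throughout one of them. This is the content of the next lemma.

\begin{lem}\label{lem:runs}
For each $k\in\Nats$ there are numbers $b_{k,j}\in[0,1]$ such that the coefficients of
\begin{equation}\label{eq:A}
A_k(z)=\sum_{\ell\ge0}a_{k,\ell}z^\ell:=\exp\Bigl(\sum_{j\ge2}(1-b_{k,j})\frac{z^j}{j}\Bigr)
\end{equation}
satisfy $a_{k,0}=1$, $a_{k,1}=0$, $0\le a_{k,\ell}\le1$, and
\begin{equation}\label{eq:ratio}
\sum_{\ell\ge0}a_{k,\ell}\,p^\ell(1-p)=\frac{S_p(t_k)}{S_p(t_{k-1})}\le e^{-p},\qquad 0<p<1.
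\end{equation}
\end{lem}

\begin{proof}
Put $b_{k,j}:=\sum_{l\ge0}(\theta(l+t_{k-1})^j-\theta(l+t_k)^j)\ge0$. By \eqref{eq:product}, the ratio in \eqref{eq:ratio} equals $\exp(-\sum_{j\ge1}b_{k,j}p^j/j)$. Since $b_{k,1}=1$, this proves \eqref{eq:ratio}, provided that $b_{k,j}\le1$.

To check that bound, let $w(x)$ count the intervals $(\theta(l+t_k),\theta(l+t_{k-1})]$, $l\ge0$, that contain $x$. Because $\Delta_k\ge1$, these intervals have union $(0,x_0]$, where $x_0:=\theta(t_{k-1})\le1$. Their total length is one, so $w-1$ is nonnegative on $(0,x_0]$ and has integral $1-x_0$ there. Hence
\[
b_{k,j}=\int_0^{x_0}jx^{j-1}w(x)\,\dee x\le x_0^j+jx_0^{j-1}(1-x_0)\le1 .
\]
Finally, the coefficients of $A_k$ are nonnegative and at most those of $\exp(\sum_{j\ge1}z^j/j)=1/(1-z)$.
\end{proof}

If $h\sim\betadist(cp,c(1-p))$ and $\xi\mid h\sim Q_h$, then given that $\xi$ first jumps in $(t_{k-1},t_k]$, the density of $h$ is
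\begin{equation}\label{eq:g}
g_{k,p}(h)\propto h^{cp-1}(1-h)^{c(1-p)-1}\bigl[(1-h)^{t_{k-1}}-(1-h)^{t_k}\bigr].
\end{equation}
This formula also defines a density when $p=0$. Lemma~\ref{lem:weights} shows how to sample from $g_{k,p}$ using $p$-coins, at a cost that does not grow with $k$.

\begin{algorithm}\label{alg:beta}
The input is a column. Set $k:=1$.
\begin{enumerate}
\item Read the column up to and including its next zero. Let $L_k$ be the number of ones just read.
\item With probability $a_{k,L_k}$, increase $k$ by one and return to step 1. Otherwise put $\eta:=k$.
\item Draw $h$ by Lemma~\ref{lem:weights} with index $\eta$, using the unread entries as coins.
\item Draw $\xi$ from $Q_h$, conditioned to make its first jump in $(t_{\eta-1},t_\eta]$. Output $(h,\xi)$.
\end{enumerate}
\end{algorithm}

\begin{definition}[logarithmic urn scheme]
Run Algorithm~\ref{alg:beta} independently on the column of each point $s$ of the inputs, obtaining $(h_s,\xi_s)$. The \emph{logarithmic urn scheme} sets $H:=\sum_sh_s\delta_s$ and defines $(X_n)$ by \eqref{eq:increments}.
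\end{definition}

A point with $\eta>k_n$ contributes nothing to $X_1,\dotsc,X_n$, because $t_{k_n}\ge nr$. In particular, we may ignore the points absent from $Y_1,\dotsc,Y_{k_n}$, since $a_{k,0}=1$. Let $\tau_s(k)$ be the number of entries read from the column of $s$ in the first $k$ rounds, including step 3 if $\eta\le k$. The cost of the scheme is the stopping time
\[
N_n=\max\Bigl\{k_n,\ \max_s\tau_s(k_n)\Bigr\},
\]
where $s$ ranges over the finitely many points of $Y_1,\dotsc,Y_{k_n}$.

\begin{thm}\label{thm:upper}
The logarithmic urn scheme is a black-box construction for $\alpha=0$. For every base measure $B$, it yields $H\sim\BP(c,B)$ and a sequence $(X_n)$ that is i.i.d.\ $\NBP(r,H)$ given $H$. Its cost satisfies
\begin{equation}\label{eq:cost}
\EE N_n\le k_n+C\int\Bigl(e^{-k_nB\{s\}/4}+\frac1{k_n}\Bigr)B(\dee s),
\end{equation}
where $C$ depends only on $c$ and $\bar p$. Thus $\EE N_n=k_n+O(1)$, and $\EE N_n=k_n+o(1)$ if $B$ is purely atomic. For every fixed or random purely atomic base measure, $\Pr\{N_n=k_n\}\to1$.
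\end{thm}

\begin{proof}
On a column of $p$-coins, the $L_k$ are independent with $\Pr\{L_k=\ell\}=p^\ell(1-p)$. By Lemma~\ref{lem:runs},
\begin{equation}\label{eq:eta}
\Pr\{\eta>k\}=S_p(t_k)\le e^{-kp}.
\end{equation}
So $\eta$ is distributed as the index of the interval containing the first jump of a path $\xi\sim Q_h$ with $h\sim\betadist(cp,c(1-p))$. Steps 3 and 4 draw $h$ and $\xi$ from their conditional laws given that index. The output therefore has the required law.

On the column $e_k$ we have $\eta=k$, and the unread entries are $0$-coins. By \eqref{eq:kappa}, the right side of \eqref{eq:g} at $p=0$ has integral $1/c$. Summing the output laws over $k$ thus gives $c\,h^{-1}(1-h)^{c-1}\dee h\,Q_h(\dee\xi)$, in agreement with \eqref{eq:levy}. This proves the claims about $H$ and $(X_n)$.

We turn to the cost. Write $k=k_n$, and let $C$ denote constants depending only on $c$ and $\bar p$. We have $N_n-k\le\sum_s(\tau_s(k)-k)^+$. Fix an atom $s$ of mass $p$, and put $\tau:=\tau_s(k)$ and $R_i:=L_1+\dotsb+L_i$. Given $\eta>i$, the variables $L_l$, $l\le i$, are independent with generating functions $A_l(pz)/A_l(p)$. By \eqref{eq:A}, the conditional law of $R_i$ is compound Poisson, and for $d\le3$ its $d$-th cumulant is at most $i\sum_{j\ge2}j^{d-1}p^j\le Cip^2$. Hence
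\begin{equation}\label{eq:R}
\EE[R_i\mid\eta>i]\le Cip^2,\qquad \EE[R_i^3\mid\eta>i]\le C(1+ip)^3.
\end{equation}
On $\{\eta>k\}$ we have $\tau-k=R_k$. This event contributes at most $Ckp^2e^{-kp}\le Cpe^{-kp/2}$ to $\EE(\tau-k)^+$.

On $\{\eta=i\}$ with $i\le k$, we have $\tau=i+T$, where $T:=R_{i-1}+L_i+V$ and $V$ counts the coins used in step 3. This event requires both $\eta>i-1$ and $L_i\ge1$. The variable $L_i$ is independent of the earlier rounds, with $\Pr\{L_i\ge1\}=p$ and $\EE L_i^3\le Cp$. Also $\EE[V^3\mid\eta=i]\le C$ by Lemma~\ref{lem:weights}. Together with \eqref{eq:eta} and \eqref{eq:R}, these facts give
\[
\EE[T^3;\,\eta=i]\le Cp\,(1+ip)^3e^{-(i-1)p}\le Cp\,e^{-ip/2}.
\]
For nonnegative integers $T$ and $j$ we have $(T-j)^+\le T^3/(j+1)^2$. Therefore
\[
\EE(\tau-k)^+\le Cpe^{-kp/2}+Cp\sum_{i=1}^k\frac{e^{-ip/2}}{(k-i+1)^2}\le Cp\Bigl(e^{-kp/4}+\frac1k\Bigr),
\]
where the last step splits the sum at $i=k/2$.

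The expected number of points with column $e_i$ is $\tilde B(\Omega)$, and for $i\le k$ each has $\tau=i+1+V$. By the same inequality, these points contribute at most $C\tilde B(\Omega)\sum_{i\le k}(k-i+1)^{-2}\le C\tilde B(\Omega)$. Adding the contributions proves \eqref{eq:cost}.

If $B$ is purely atomic, the integral in \eqref{eq:cost} tends to zero by dominated convergence. Since $N_n-k_n$ is a nonnegative integer, $\Pr\{N_n=k_n\}\to1$. For random $B$, condition on $B$ and use bounded convergence.
\end{proof}

The next theorem shows that no construction can stop earlier, on any event of positive probability. Knowing that the parent is a particular beta process does not help.

\begin{thm}\label{thm:lower}
Let $\alpha=0$ and $n\in\Nats$. Then $N_n\ge k_n$ a.s.\ in each of the following cases.
\begin{enumerate}
\item The construction is a black-box construction, and $B$ is any base measure.
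\item The parent is $B\sim\SBP(\beta,c_0,B_0)$, where $0\le\beta<1$, $c_0>-\beta$, and $B_0\ne0$ is finite and non-atomic. The construction is exact at almost every value of $B$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $k$ be an integer with $\delta:=\Pr\{N_n\le k\}>0$. We show that
\begin{equation}\label{eq:dominate}
S_q(nr)\ge(1-q)^k,\qquad 0<q<1.
\end{equation}
Letting $q\to0$ then gives $k\ge\kappa(nr)$, as required.

In the first case, choose points $s_1,\dotsc,s_M$ that are not atoms of $B$. Under $B$, the output a.s.\ avoids them. Now run the construction under $B':=B+q\sum_{j\le M}\delta_{s_j}$. With probability $(1-q)^{kM}$ the first $k$ inputs avoid the new atoms, and given this event they have the same law as under $B$. Thus $X_1,\dotsc,X_n$ avoid the new atoms with probability at least $\delta(1-q)^{kM}$. By exactness at $B'$, this probability equals $S_q(nr)^M$. Taking $M$-th roots and letting $M\to\infty$ proves \eqref{eq:dominate}.

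In the second case, let $\nu$ be the intensity of the Poisson process of atom masses of $B$. It has a positive density on $(0,1)$. If \eqref{eq:dominate} fails at some $q$, it fails on a compact interval $I\subset(0,1)$ of positive length. Let $J$ count the atoms with mass in $I$ that are absent from $X_1,\dotsc,X_n$. By exactness, $J$ is Poisson with mean $\mu:=\int_IS_p(nr)\,\nu(\dee p)$.

The atoms with mass in $I$ that are absent from $Y_1,\dotsc,Y_k$ form a Poisson process independent of $\Fcal_k$. Their number $J'$ has mean $\int_I(1-p)^k\nu(\dee p)>\mu$. Their locations have a non-atomic law, so on $\{N_n\le k\}$ the first $n$ outputs a.s.\ avoid them all. Consequently $\Pr\{J\ge j\}\ge\delta\,\Pr\{J'\ge j\}$ for every $j$. This is impossible, because the ratio of these two Poisson tails tends to zero.
\end{proof}

As an application, consider a hierarchy of depth $D$. Here $H_0=B$, each $H_l$ is drawn from $\BP(c,H_{l-1})$, and the multisets are directed by $H_D$. Let $\kappa^{D}$ be the $D$-fold iterate of $\kappa$. It grows like $c$ times a $D$-fold iterated logarithm.

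\begin{cor}\label{cor:deep}
Fix $D\in\Nats$ and $\varepsilon>0$. For all large $n$, every black-box construction for depth $D$ has $N_n\ge\kappa^D(nr)-\varepsilon$ a.s. There is a black-box construction such that $\Pr\{N_n\le\kappa^D(nr)+1+\varepsilon\}\to1$ for every purely atomic base measure $B$.
\end{cor}

\begin{proof}
If $X\sim\NBP(1,H)$, then the support of $X$ is a $\BeP(H)$ process. We may therefore chain $D$ logarithmic urn schemes, using parameter one in all but the last. By Theorem~\ref{thm:upper}, with probability tending to one the last scheme reads $k_n$ inputs, the one before it reads $\lceil\kappa(k_n)\rceil$, and so on. Since $\kappa'(t)\to0$, the first scheme reads at most $\kappa^D(nr)+1+o(1)$.

For the lower bound, put $M_0:=\lfloor nr\rfloor$, and let $M_l$ be the number of tables in an independent restaurant with $M_{l-1}$ customers. Iterating \eqref{eq:SK}, an atom of mass $q$ is absent from $X_1,\dotsc,X_n$ with probability at most $\EE(1-q)^{M_D}$. The first argument for \eqref{eq:dominate} then gives $N_n\ge\EE M_D$ a.s.

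Let $x_l:=\kappa^l(M_0)$ and fix $\gamma\in(0,1)$. The variance of $K_m$ is at most its mean $\kappa(m)$, and $\kappa(\gamma x)=\kappa(x)+c\log\gamma+o(1)$ as $x\to\infty$. Chebyshev's inequality and induction on $l$ give $\Pr\{M_l<\gamma x_l\}=O(1/x_l)$. Hence
\[
\EE M_D=\EE\kappa(M_{D-1})\ge\kappa(\gamma x_{D-1})\bigl(1-O(1/x_{D-1})\bigr)=\kappa^D(nr)+c\log\gamma+o(1).
\]
Now take $\gamma$ close to one.
\end{proof}

\section{Generalization to $\alpha>0$}\label{sec:stable}

Now let $0<\alpha<1$. We return to the scheme \eqref{eq:urns}, in which table $i$ is served by input $i$. Its defect is that a point first seen in input $i$ may be needed very soon, if table $i$ opens unusually early. We remove this defect by a measure-preserving exchange. Such a point trades places with a point first seen in the second input whose second table opens unusually late.

Let $\sigma_i$ be the first customer at table $i$. For $m\ge2$,
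\[
\Pr\{\sigma_2=m\}=\frac{c+\alpha}{c+m-1}\prod_{j=1}^{m-2}\frac{j-\alpha}{j+c},
\]
which is at least a positive constant times $m^{-1-c-\alpha}$. Put $m_i:=i^{\lceil1/\alpha\rceil}$. We can then fix $\lambda\ge3$ such that $\Pr\{\sigma_2=m_i\}\ge i^{-\lambda}$ for every $i\ge3$. With $C_1\ge1$ as in Lemma~\ref{lem:moments}, define the increasing function
\[
u(m):=e^\lambda C_1\,m^\alpha\lceil\log(m+1)\rceil^{1-\alpha}\ge2m^\alpha .
\]
Markov's inequality for the moment of order $\lceil\log(m+1)\rceil$ gives
\begin{equation}\label{eq:tail}
\Pr\{K_m>u(m)\}\le m^{-\lambda}.
\end{equation}

Let $E_i:=\{u(\sigma_i)<i\}$ be the event that table $i$ opens early. Both $E_1$ and $E_2$ are empty. If $E_i$ is not empty, let $m$ be the largest integer with $u(m)<i$. On $E_i$ we have $i\le\sigma_i\le m$, and so $K_m\ge i>u(m)$. Thus $\Pr(E_i)\le i^{-\lambda}$. After adjoining an independent uniform variable to $\Pi$, we may choose events
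\[
F_i\subseteq\{\sigma_2=m_i\},\qquad \Pr(F_i)=\Pr(E_i),\qquad i\ge3.
\]
The $F_i$ are disjoint, and $u(\sigma_2)\ge i$ on $F_i$.

\begin{algorithm}\label{alg:swap}
The input is a column $Z$ whose first one is in position $G$. Draw an independent restaurant $\Pi$, and apply the first of the following rules that fits.
\begin{enumerate}
\item If $G=i\ge3$ and $\Pi\in E_i$, exchange $Z_2$ and $Z_i$, and redraw $\Pi$ from its law given $F_i$.
\item If $\Pi\in F_i$ for some $i\ge3$ and $(Z_1,\dotsc,Z_i)=(0,1,0,\dotsc,0)$, exchange $Z_2$ and $Z_i$, and redraw $\Pi$ from its law given $E_i$.
\item Otherwise change nothing.
\end{enumerate}
Output the resulting pair $(Z',\Pi')$.
\end{algorithm}

\begin{lem}\label{lem:swap}
The pair $(Z',\Pi')$ has the same distribution as $(Z,\Pi)$, both for $p$-coins and under the counting measure on $\{e_1,e_2,\dotsc\}$. Moreover, $Z'_{\Pi'(j)}=1$ implies $G\le u(j)$.
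\end{lem}

\begin{proof}
The sets of pairs to which rules 1 and 2 apply, for the various $i$, are pairwise disjoint. For a given $i$, each of the two sets has measure $p(1-p)^{i-1}\Pr(E_i)$ for $p$-coins, and measure $\Pr(E_i)$ in the counting case. The algorithm carries the conditional distribution on either set to the conditional distribution on the other. This proves the first claim.

Let $j_0$ be the first $j$ with $Z'_{\Pi'(j)}=1$. Under rule 1, $j_0$ is the first customer at table 2 of a restaurant in $F_G$, so $u(j_0)\ge G$. Under rule 2, $G=2\le u(j_0)$. Under rule 3, $j_0=\sigma_G$ and $\Pi\notin E_G$, so again $u(j_0)\ge G$.
\end{proof}

\begin{thm}\label{thm:stableupper}
For $0<\alpha<1$, $c>-\alpha$ and $r>0$, there is a black-box construction such that, for every base measure $B$,
\[
\limsup_{n\to\infty}\frac{N_n}{n^\alpha(\log n)^{1-\alpha}}<\infty\qquad\text{a.s.}
\]
\end{thm}

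\begin{proof}
Run Algorithm~\ref{alg:swap} independently on each column, and put $W_j\{s\}:=Z'_{s,\Pi'_s(j)}$. By Lemma~\ref{lem:swap} and Proposition~\ref{prop:roy}, the $W_j$ are conditionally i.i.d.\ $\BeP(H)$ for some $H\sim\SBP(\alpha,c,B)$.

Every point of $W_1,\dotsc,W_j$ appears among the first $\lceil u(j)\rceil$ inputs. The rule that applies to a column is known after $G$ entries, unless $G=2$ and $\Pi\in F_i$, in which case it is known after $i$ entries. Let $\zeta$ be the largest such $i$ over the finitely many points of $Y_2$, or zero if there is none. After $\max\{\lceil u(j)\rceil,\zeta\}$ inputs we therefore know the set $\mathcal W_j$ of points of $W_1,\dotsc,W_j$, as well as their restaurants. So $W_1,\dotsc,W_j$ are determined at the stopping time
\[
N'_j:=\max\Bigl\{\lceil u(j)\rceil,\ \zeta,\ \max_{s\in\mathcal W_j}K_j(\Pi'_s)\Bigr\}.
\]
A point of $\mathcal W_j$ has a one among the first $j$ entries of $Z'$. By Lemma~\ref{lem:swap} and \eqref{eq:tail}, the expected number of $s\in\mathcal W_j$ with $K_j(\Pi'_s)>u(j)$ is at most $B(\Omega)j^{1-\lambda}$. The Borel--Cantelli lemma shows that a.s.\ $N'_j=\lceil u(j)\rceil$ for all large $j$.

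As in \citet{HR}, for integers $m$ let $\xi_s(m)$ count the ones before the $m$-th zero of $(W_j\{s\})_j$. Given $H$, these are the values at integer times of independent paths with laws $Q_{H\{s\}}$. Fill in the values at multiples of $r$ from the Dirichlet-multinomial conditional laws, and define $(X_n)$ by \eqref{eq:increments}. This construction is exact. Its cost is $N'_{J_n}$, where $J_n$ is the first index by which $(W_j\{s\})_j$ has shown $\lceil nr\rceil$ zeros for every $s$.

It remains to check that $J_n=O(n)$ a.s. Condition on $H$ and choose a finite set $F$ with $H(\Omega\setminus F)<1/2$. Apply the strong law of large numbers to $W_j(\Omega\setminus F)$, and to $W_j\{s\}$ for each $s\in F$. We obtain $\limsup_j j^{-1}\max_s\sum_{l\le j}W_l\{s\}<1$ a.s., which gives $J_n=O(n)$.
\end{proof}

The factor $(\log n)^{1-\alpha}$ came from the upper tail of the number of tables. An arbitrary construction need not use tables, and need not treat points separately, so a lower bound must detect this tail in the target law itself. It appears in the growth of the polynomial $p\mapsto S_p(m)$ at negative arguments.

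Let $\mathcal G_k$ be the convex set of polynomials
\[
g(p)=\sum_{j=0}^k g_j\binom kj p^j(1-p)^{k-j},\qquad g_j\in[0,1].
\]
These are the probabilities of events decided by $k$ tosses of a $p$-coin and independent randomness.

\begin{lem}\label{lem:approx}
There are $\delta_2,C_2>0$, depending only on $\alpha$ and $c$, with the following property. Let $d,m,k$ be integers with $1\le d\le\delta_2m$ and $0\le k\le\delta_2m^\alpha d^{1-\alpha}$, and put $q:=(d/m)^\alpha$. Then $2q<1$, and every $g\in\mathcal G_k$ satisfies
\[
\frac1q\int_q^{2q}|S_p(m)-g(p)|\,\dee p\ge e^{-C_2d}.
\]
\end{lem}

\begin{proof}
Take $\delta_1$ and $C_1$ from Lemma~\ref{lem:moments}, and put $R:=\max\{3,8/\delta_1\}$. Choose $\delta_2\le\delta_1$ such that $R\delta_2^\alpha\le1$ and $2R\delta_2\le\log2$. Then $Rq\le1$ and $kq\le\delta_2d$. For complex $z$, let
\[
\Phi(z):=\EE(1-qz)^{K_m}-g(qz).
\]
By \eqref{eq:SK}, we must bound $\int_1^2|\Phi|$ from below. Note that
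\begin{equation}\label{eq:gbound}
|g(qz)|\le(|qz|+|1-qz|)^k\le e^{2\delta_2|z|d}.
\end{equation}

First we show that $\Phi$ is large at $-R$. Since $1+x\ge e^{x/2}$ on $[0,1]$,
\[
\EE(1+Rq)^{K_m}\ge\frac{(Rq/2)^d\,\EE K_m^d}{d!}\ge\Bigl(\frac{R\delta_1}2\Bigr)^d\ge4^d .
\]
By \eqref{eq:gbound} we have $|g(-Rq)|\le2^d$. Hence $|\Phi(-R)|\ge1$.

Next we bound $\Phi$ on the disc $|z|\le R+1$. Put $y:=(eC_1(R+1))^{1/\alpha}$. The upper moment bound and $j!\ge(j/e)^j$ give
\[
|\EE(1-qz)^{K_m}|\le\EE e^{(R+1)qK_m}\le1+\sum_{j\ge1}\Bigl(\frac{yd}j\Bigr)^{\alpha j}\le e^{2\alpha yd}\sum_{j\ge0}2^{-\alpha j},
\]
where the last step uses $(2yd/j)^j\le e^{2yd}$. With \eqref{eq:gbound}, we conclude that $|\Phi|\le e^{Cd}$ on the disc, for some $C=C(\alpha,c)$.

Let $\omega>0$ be the harmonic measure of the slit $[1,2]$, seen from $-R$, in the domain $\{|z|<R+1\}\setminus[1,2]$. It depends only on $R$. Put $\varepsilon:=\max_{[1,2]}|\Phi|\le1$. The two-constants theorem \citep[Sec.~4.3]{Ransford}, which is the maximum principle for $\log|\Phi|$ on this domain, states that
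\[
|\Phi(-R)|\le\varepsilon^\omega\,(e^{Cd})^{1-\omega}.
\]
Thus $\varepsilon\ge e^{-Cd/\omega}$. By Cauchy's estimate, $|\Phi'|\le e^{Cd}$ on $[1,2]$. So $|\Phi|\ge\varepsilon/2$ on a subinterval of length $\varepsilon e^{-Cd}/2$, and the lemma follows.
\end{proof}

A parent with positive discount has polynomially many atoms of mass about $q$. The proof below adds up the small errors that a fast construction must make on these atoms.

\begin{thm}\label{thm:stablelower}
Let $0<\alpha<1$, and let $B\sim\SBP(\beta,c_0,B_0)$, where $0<\beta<1$, $c_0>-\beta$, and $B_0\ne0$ is finite and non-atomic. There is $\delta>0$ such that every construction satisfies
\[
\Pr\bigl\{N_n\le\delta\,n^\alpha(\log n)^{1-\alpha}\bigr\}\le\varepsilon_n+o(1).
\]
Here $\varepsilon_n$ is the total variation distance between the law of $(B,X_1,\dotsc,X_n)$ under the construction and under the target, and the $o(1)$ term does not depend on the construction.
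\end{thm}

\begin{proof}
Take $n$ large, and put
\[
m:=\lfloor nr\rfloor,\quad d:=\Bigl\lfloor\frac{\alpha\beta}{4C_2}\log m\Bigr\rfloor,\quad k:=\lfloor\delta_2m^\alpha d^{1-\alpha}\rfloor,\quad q:=(d/m)^\alpha .
\]
It suffices to show that $\Pr\{N_n\le k\}\le\varepsilon_n+o(1)$.

If $nr>m$, replace each count of $X_1+\dotsb+X_n$ by an independent beta-binomial variable with that many trials and parameters $(m,nr-m)$. Under the target, the result is an $\NBP(m,H)$ process. This step uses no inputs and does not increase total variation distance. We include its randomness in $U$, and call a point \emph{absent} if its resulting count is zero.

Let $\nu$ be the intensity of the atom masses of $B$. Put $I:=[q,2q]$ and $\mu:=\nu(I)$, and let $\pi$ be the restriction of $\nu/\mu$ to $I$. By \eqref{eq:levy}, $\mu$ is of order $q^{-\beta}$, and $\pi$ has a density of order $1/q$. Let $\rho$ be the distance in $L^1(\pi)$ from $p\mapsto S_p(m)$ to $\mathcal G_k$. By Lemma~\ref{lem:approx}, $\rho$ is at least a constant times $m^{-\alpha\beta/4}$. Therefore
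\begin{equation}\label{eq:snr}
\mu\rho^2\to\infty .
\end{equation}
Since $\mathcal G_k$ is convex, the Hahn--Banach theorem provides a measurable $\phi\colon I\to[-1,1]$ with
\begin{equation}\label{eq:dual}
v:=\int\phi(p)S_p(m)\,\pi(\dee p)\ge\rho+\int\phi g\,\dee\pi,\qquad g\in\mathcal G_k .
\end{equation}

Let $\mathcal S$ be the set of atoms of $B$ with mass in $I$, and consider
\[
T:=\sum_{s\in\mathcal S}\phi(B\{s\})\,\mathbf 1\{s\text{ is absent}\}.
\]
Under the target, $T$ is compound Poisson with mean $\mu v$ and variance at most $\mu$. By Chebyshev's inequality, the construction must satisfy
\begin{equation}\label{eq:Ttarget}
\Pr\{T\le\mu(v-\rho/3)\}\le\varepsilon_n+\frac9{\mu\rho^2}.
\end{equation}

We now bound $T$ on the event $\{N_n\le k\}$. Let $\mathcal H$ be the $\sigma$-algebra generated by $\Fcal_k$, the set $\mathcal S$, and the restriction of $B$ to $\Omega\setminus\mathcal S$. Put $j_s:=\sum_{i\le k}Y_i\{s\}$. Given $\mathcal H$, the masses $B\{s\}$ for $s\in\mathcal S$ are independent, with laws proportional to $p^{j_s}(1-p)^{k-j_s}\pi(\dee p)$. Write $\bar\phi(j_s)$ for the mean of $\phi$ under this law. The indicators $\chi_s:=\mathbf 1\{N_n\le k\text{ and }s\text{ is absent}\}$ are $\mathcal H$-measurable. On $\{N_n\le k\}$ we have $T\le T_1+T_2$, where
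\[
T_1:=\sum_{s\in\mathcal S}\chi_s\bigl(\phi(B\{s\})-\bar\phi(j_s)\bigr),\qquad
T_2:=\sum_{s\in\mathcal S}\bar\phi(j_s)^+ .
\]
Conditional independence gives $\EE T_1^2\le\mu$. The variable $T_2$ is compound Poisson with variance at most $\mu$. Its mean is $\mu\int\phi g\,\dee\pi$, where $g\in\mathcal G_k$ has coefficients $g_j=\mathbf 1\{\bar\phi(j)>0\}$. By \eqref{eq:dual}, this mean is at most $\mu(v-\rho)$. Applying Chebyshev's inequality to each of $T_1$ and $T_2$ yields
\[
\Pr\{T_1+T_2>\mu(v-\rho/3)\}\le\frac{18}{\mu\rho^2}.
\]
Together with \eqref{eq:Ttarget}, this gives $\Pr\{N_n\le k\}\le\varepsilon_n+27/(\mu\rho^2)$. The theorem follows from \eqref{eq:snr}.
\end{proof}

Black-box constructions have $\varepsilon_n=0$, so the order in Theorem~\ref{thm:stableupper} cannot be improved in general. We have not determined the best leading constant, nor the optimal order when $\alpha>0$ and the parent is an ordinary beta process.

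\appendix

\section{Beta variates with unknown parameters}

The rejection sampler below uses the familiar device of realizing an exponential probability with a Poisson number of trials \citep[e.g.,][]{BPR}.

\begin{lem}\label{lem:weights}
Let $c>0$. For each $k\in\Nats$ there is an algorithm that, given $p$-coins with unknown $p\in[0,1)$, outputs a variable with the density $g_{k,p}$ in \eqref{eq:g}. If $p\le\bar p<1$, the number $V$ of coins used satisfies $\EE V^3\le C$, where $C$ depends only on $c$ and $\bar p$.
\end{lem}

\begin{proof}
Suppose that i.i.d.\ attempts each succeed with probability at least $\gamma>0$, and that one attempt uses $V_1$ coins. The $i$-th attempt is independent of the event that it is needed. By Minkowski's inequality, the total number of coins used until the first success has $L^3$ norm at most $\|V_1\|_3\sum_{i\ge0}(1-\gamma)^{i/3}$. We use this observation twice.

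\emph{Gamma variates.} Propose $x>0$ from the density proportional to $e^{-x}\max\{1,x\}^c$, and toss a Poisson number of coins with mean $c|\log x|$. If $x\le1$, accept when all are zeros. If $x>1$, accept when all are ones. The acceptance probability is $x^{cp}/\max\{1,x\}^c$, so the accepted value is $\gammadist(1+cp)$. The overall acceptance probability is a constant times $\Gamma(1+cp)$, which is bounded below. The number of coins per attempt has finite moments and a law free of $p$. So the total has a third moment bounded in terms of $c$.

\emph{Beta variates.} Complementing the coins gives a $\gammadist(1+c(1-p))$ variable. Let $a,b\ge1$ be known. Add independent gamma variables of shapes $a-1$ and $b-1$ to these two variables, and divide the first sum by the total. The result is $\betadist(a+cp,\,b+c(1-p))$, and the number of coins does not depend on $a$ or $b$.

\emph{The case $k\ge2$.} Here $t_{k-1}\ge1$. Propose $h\sim\betadist(1+cp,\,t_{k-1}+c(1-p))$, and accept with probability
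\[
\frac{1-(1-h)^{\Delta_k}}{\Delta_kh}\in\Bigl[\frac1{1+\Delta_kh},\,1\Bigr].
\]
The upper bound uses $\Delta_k\ge1$, and the lower bound uses $(1-h)^{\Delta_k}\le1/(1+\Delta_kh)$. The accepted value has density $g_{k,p}$. By \eqref{eq:Delta}, $\Delta_k\EE h\le(e^{1/c}-1)(1+c)$. Jensen's inequality then bounds the acceptance probability below in terms of $c$.

\emph{The case $k=1$.} The target is $\betadist(1+cp,\,c(1-p))$. For $h$ with this law, let $J$ be the position of the first zero in a sequence of $h$-coins. Then $\Pr\{J=j\mid J\ge j\}=\theta(j)(1-p)$, and given $J=j$ we have $h\sim\betadist(j+cp,\,1+c(1-p))$. We can sample $J$ directly. For $j=1,2,\dotsc$, toss a $p$-coin with probability $\theta(j)$, and stop when a toss shows zero. Since $\sum_j\theta(j)=\infty$, this halts, and the number of coins is geometric with mean $1/(1-p)$. Then draw $h$ given $J$ as above.
\end{proof}

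\section{Moments of the number of tables}

The exact moment formula used below is standard \citep[see][Ch.~3]{Pitman}. We need its consequences uniformly in the order of the moment.

\begin{lem}\label{lem:moments}
Let $0<\alpha<1$ and $c>-\alpha$. There are $\delta_1>0$ and $C_1\ge1$ such that, for all $d,m\in\Nats$,
\[
\EE K_m^d\le(C_1m^\alpha d^{1-\alpha})^d,
\qquad\text{and}\qquad
\EE K_m^d\ge(\delta_1m^\alpha d^{1-\alpha})^d\quad\text{if }d\le\delta_1m .
\]
\end{lem}

\begin{proof}
For $d>m$ the upper bound follows from $K_m\le m$, so assume $d\le m$. Put $x_j:=K_j+c/\alpha>0$. This sequence increases by one with probability $\alpha x_j/(c+j)$, and $(x+1)_d-(x)_d=(x)_d\,d/x$. Therefore
\[
\EE(x_m)_d=(1+c/\alpha)_d\prod_{j=1}^{m-1}\Bigl(1+\frac{\alpha d}{c+j}\Bigr).
\]
The first factor is $d^de^{O(d)}$, with constants depending only on $\alpha$ and $c$. In the logarithm of the product, the terms with $j\le d$ sum to $O(d)$, and each later term is $\alpha d/j+O(d^2/j^2)$. That logarithm is thus $\alpha d\log(m/d)+O(d)$, and
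\[
\EE(x_m)_d=e^{O(d)}(m^\alpha d^{1-\alpha})^d .
\]
Since $K_m\ge1$, we have $(x_m)_d\ge(\min\{1,1+c/\alpha\}K_m)^d$, which proves the upper bound. Also $(x_m)_d\le(K_m+Cd)^d$ for a constant $C$. By Minkowski's inequality, $\|K_m\|_d\ge\gamma m^\alpha d^{1-\alpha}-Cd$ for a constant $\gamma>0$. The second term is at most half of the first when $d/m$ is small enough.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Beskos et~al.(2006)]{BPR}
A.~Beskos, O.~Papaspiliopoulos, and G.~O. Roberts (2006). Retrospective exact simulation of diffusion sample paths with applications. \emph{Bernoulli} 12, 1077--1098.

\bibitem[Broderick et~al.(2015)]{BMPJ}
T.~Broderick, L.~Mackey, J.~Paisley, and M.~I. Jordan (2015). Combinatorial clustering and the beta negative binomial process. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 37, 290--306.

\bibitem[Heaukulani and Roy(2016)]{HR16}
C.~Heaukulani and D.~M. Roy (2016). The combinatorial structure of beta negative binomial processes. \emph{Bernoulli} 22, 2301--2324.

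\bibitem[Heaukulani and Roy(2019)]{HR}
C.~Heaukulani and D.~M. Roy (2019). Black-box constructions for exchangeable sequences of random multisets. arXiv:1908.06349.

\bibitem[Hjort(1990)]{Hjort}
N.~L. Hjort (1990). Nonparametric Bayes estimators based on beta processes in models for life history data. \emph{Ann. Statist.} 18, 1259--1294.

\bibitem[Holtz et~al.(2011)]{HNP}
O.~Holtz, F.~Nazarov, and Y.~Peres (2011). New coins from old, smoothly. \emph{Constr. Approx.} 33, 331--363.

\bibitem[James et~al.(2023)]{JLP}
L.~F. James, J.~Lee, and A.~Pandey (2023). Bayesian analysis of generalized hierarchical Indian buffet processes for within and across group sharing of latent features. arXiv:2304.05244.

\bibitem[Keane and O'Brien(1994)]{KO}
M.~S. Keane and G.~L. O'Brien (1994). A Bernoulli factory. \emph{ACM Trans. Model. Comput. Simul.} 4, 213--219.

\bibitem[Lepski et~al.(1999)]{LNS}
O.~Lepski, A.~Nemirovski, and V.~Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

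\bibitem[Mendo(2019)]{Mendo}
L.~Mendo (2019). An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. \emph{Stochastic Process. Appl.} 129, 4366--4384.

\bibitem[Nacu and Peres(2005)]{NP}
\c{S}.~Nacu and Y.~Peres (2005). Fast simulation of new coins from old. \emph{Ann. Appl. Probab.} 15, 93--115.

\bibitem[Pitman(2006)]{Pitman}
J.~Pitman (2006). \emph{Combinatorial Stochastic Processes}. Lecture Notes in Mathematics 1875, Springer.

\bibitem[Ransford(1995)]{Ransford}
T.~Ransford (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.

\bibitem[Roy(2015)]{Roy}
D.~M. Roy (2015). The continuum-of-urns scheme, generalized beta and Indian buffet processes, and hierarchies thereof. arXiv:1501.00208.

\bibitem[Teh and G\"or\"ur(2009)]{TG}
Y.~W. Teh and D.~G\"or\"ur (2009). Indian buffet processes with power-law behavior. \emph{Advances in Neural Information Processing Systems} 22.

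\bibitem[Teh et~al.(2006)]{TJBB}
Y.~W. Teh, M.~I. Jordan, M.~J. Beal, and D.~M. Blei (2006). Hierarchical Dirichlet processes. \emph{J. Amer. Statist. Assoc.} 101, 1566--1581.

\bibitem[Thibaux and Jordan(2007)]{TJ}
R.~Thibaux and M.~I. Jordan (2007). Hierarchical beta processes and the Indian buffet process. \emph{Proceedings of AISTATS}.

\bibitem[Zhou et~al.(2012)]{ZHDC}
M.~Zhou, L.~Hannah, D.~Dunson, and L.~Carin (2012). Beta-negative binomial process and Poisson factor analysis. \emph{Proceedings of AISTATS}.

\end{thebibliography}

\end{document}
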